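# Temporal aggregation, extreme risk and heavy tails: a sharp lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Estimators of extreme risk are often computed from sums of $m$ consecutive losses instead of the $n$ losses themselves. We determine what this costs, whatever the estimator. The losses are i.i.d., with variance $\sigma^2$, right tail $Cy^{-1/\gamma}(1+O(y^{-b}))$ where $\gamma<1/2$, and left tail $O(y^{-r})$ where $r>2$. Around any regular distribution of this model, and for $m\le n^{2\gamma-\varepsilon}$, the minimax error for $\gamma$ has order $k_n^{-1/2}$, where $k_n$ is the smaller of
$$n^{2b\gamma/(1+2b\gamma)}\qquad\text{and}\qquad k_n^*=nC\{\sigma^2(1/\gamma-2)\,m\log m\}^{-1/(2\gamma)}.$$
When $k_n^*$ is of smaller order than the first term, the local minimax variance is at least $\gamma^2/k_n^*$, and this constant is exact if $r>b+2$. These results extend, with the usual logarithmic factor and extrapolation condition, to extreme quantiles, expectiles and Expected Shortfall of a single loss. For $m\ge n^{2\gamma+\varepsilon}$, no estimator of $\gamma$ is consistent throughout the model.

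**JEL Classifications:** C13, C14.

**Keywords:** Aggregation, Expected shortfall, Expectile, Heavy tails, Minimax bound, Tail index.

## 1 Introduction

The tail risk of a loss $Y$ can be measured by a high quantile $q_\tau$, a high expectile $\xi_\tau$, or an Expected Shortfall built on either. When $Y$ is heavy-tailed, these measures are estimated beyond the range of the data by extrapolation, and the error is driven by the estimator of the tail index $\gamma$.

Daouia, Girard and Stupfler [5] combine the estimator of Hill [13] with an expectile-based counterpart. They prove that the resulting expectHill estimator converges at the rate $\sqrt k$, where the effective sample size $k$ is limited by two bias conditions. In their Section 7.2 they also apply it to weekly sums of daily returns, following Cai *et al.* [3], in order to weaken serial dependence. The alternative is to keep the daily data and use time series theory, as in Davison *et al.* [6].

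Summing changes the second-order behavior of the tail and can slow down the Hill estimator (Geluk *et al.* [10], Dacorogna *et al.* [4]). Such results do not say whether information is lost or is only missed by a particular estimator. We ask how large an effective sample size *any* method can extract from the sums.

Without aggregation, the best rate is due to Hall and Welsh [12], and minimax risk bounds to Drees [7]. Meister [14] studies density estimation from sums of a fixed number of terms. Duval [8] shows that a compound Poisson process cannot be recovered from sufficiently sparse observations.

The closest work concerns Lévy processes observed at high frequency, where a Brownian part masks small jumps of index below 2. Aït-Sahalia and Jacod [1, 2] compute the Fisher information in parametric models of that kind, with a logarithmic factor analogous to ours, and Mies [15] constructs rate-optimal estimators. Our problem has long horizons, a tail exponent above 2, and a distribution with an unknown central part that need not be infinitely divisible. We know of no earlier minimax result for the tail index in this setting.

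Section 2 describes the model, which has i.i.d. losses with finite variance. Section 3 gives the lower bound in Theorem 1, a bias-corrected estimator in Theorem 2, and the resulting minimax rate and constant in Theorem 3. Section 4 transfers these results to extreme risk measures, and Section 5 works out an example. All proofs are in the Supplementary Material below.

## 2 Statistical model and basic tools

Let $Y_1,\dots,Y_n$ be independent with distribution $F$, where $n=Nm$. We observe only
$$S_i=Y_{(i-1)m+1}+\dots+Y_{im},\qquad i=1,\dots,N,$$
whose common distribution is $G=F^{*m}$. The horizon $m$ may depend on $n$, and limits are taken as $n\to\infty$.

Fix $0<\gamma_1<\gamma_2<1/2$, $b>0$, $r>2$ and $K>1$. The model $\mathcal F$ consists of all $F$ such that, for some $\gamma\in[\gamma_1,\gamma_2]$ and $C\in[1/K,K]$,
$$|y^{1/\gamma}\overline F(y)-C|\le Ky^{-b}\quad\text{and}\quad F(-y)\le Ky^{-r}\qquad\text{for all }y\ge1. \tag{1}$$
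We write $a=1/\gamma$, and $\mu,\sigma^2$ for the mean and variance. The exponent $b$ corresponds to the second-order parameter $\rho=-b\gamma$. For non-negative losses, $r$ is arbitrary.

The central quantity is the threshold
$$u_m=\sigma\sqrt{(a-2)\,m\log m}.$$
A. V. Nagaev showed that the tail of a centered sum passes from Gaussian to Pareto behavior at this level (see [16]). We need a version of his result that is uniform in $F$. For a threshold $u=u(n)$, put
$$p=mCu^{-a},\qquad k=Np=nCu^{-a},$$
and consider the conditions
$$\text{(T1)}\quad u\ge D\sqrt{m\log n},\qquad\qquad\text{(T2)}\quad u\ge(1+\varepsilon)u_m.$$
Here $D$ is a large constant depending only on $\mathcal F$. Throughout, $\varepsilon>0$ is fixed but arbitrary.

**Proposition 1.** *Let $n^\varepsilon\le u\le n$.*

*(i) Suppose $u^2\ge\varepsilon m\log n$. There is $c>0$ such that, for large $n$, every sum $X$ of at most $m$ independent variables with distributions in $\mathcal F$ satisfies $\mathbb P(|X-\mathbb EX|>u)\le n^{-c}$.*

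*(ii) Let $F=F_n\in\mathcal F$, assume (T1) or (T2), and let $\bar s=m\mu+o(u)$. Then $\overline G(\bar s+ux)\sim px^{-a}$ for every $x\ge1$.*

Call $F_0$ **regular** if it satisfies the following three conditions:

- its tail index lies in $(\gamma_1,\gamma_2)$;
- it belongs to the model with $K$ replaced by some $K'<K$;
- it has a bounded density that is bounded away from zero on some interval.

Let $\|\cdot\|$ be the total variation norm. Our bounds hold on the shrinking neighborhoods
$$\mathcal V_n=\Big\{F\in\mathcal F:\ \|F-F_0\|+|\gamma(F)-\gamma(F_0)|+|C(F)-C(F_0)|+|\sigma(F)-\sigma(F_0)|\le(\log n)^{-2}\Big\}.$$
In statements about $F_0$, the parameters $\gamma,a,C,\sigma,u_m$ are those of $F_0$, and
$$k_n^\circ=n^{2b/(a+2b)},\qquad k_n^*=nCu_m^{-a},\qquad k_n=\min(k_n^\circ,k_n^*),$$
with $k_n^*=\infty$ if $m=1$. The number $k_n^\circ$ is the optimal effective sample size without aggregation.

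## 3 Estimation of the tail index

### 3.1 The lower bound

A *loss function* is a bounded, continuous, even function $\ell\ge0$ that is nondecreasing on $[0,\infty)$. Define
$$\mathcal R_n(\ell)=\inf_T\sup_{F\in\mathcal V_n}\mathbb E_F\,\ell\big(\sqrt{k_n^*}\,(T-\gamma(F))\big),$$
where $T$ ranges over all measurable functions of $S_1,\dots,S_N$. Let $Z$ be standard Gaussian.

**Theorem 1.** *Let $F_0$ be regular.*

*(i) If $m\le n^{2\gamma-\varepsilon}$, then for some $c>0$,*
$$\liminf_n\ \inf_T\sup_{F\in\mathcal V_n}\mathbb P_F\big(\sqrt{k_n}\,|T-\gamma(F)|>c\big)>0.$$

*(ii) If $n^\varepsilon\le m\le n^{2\gamma-\varepsilon}$, then $\liminf_n\mathcal R_n(\ell)\ge\mathbb E\,\ell(\gamma Z)$ for every loss function $\ell$.*

*(iii) If $m\ge n^{2\gamma+\varepsilon}$, there is a fixed $F_1\in\mathcal F$ with $\gamma(F_1)\ne\gamma$ such that the total variation distance between the laws of $(S_1,\dots,S_N)$ under $F_0$ and $F_1$ tends to zero.*

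**Remark 1.** Part (ii) covers estimators that use every sum, as expectile-based estimators do. It says that the sums are worth at most $k_n^*$ exact Pareto observations, however quantiles and expectiles are weighted or corrected for bias.

The usual proof of such a bound alters the distribution only above the threshold. That is not possible when $k_n^*=o(k_n^\circ)$, because (1) then forces a change of $\gamma$ of order $(k_n^*)^{-1/2}$ to affect the distribution well below $u_m$. The main work is to make this part of the change invisible in the sums.

### 3.2 An estimator attaining the bound

Fix a nonzero function $g\ge0$ in $C_c^\infty(1,\infty)$ and set $g_1(x)=xg'(x)$. With $\overline S$ the mean of the $S_i$, define the smoothed Hill functional
$$H(Q)=\frac{\int g((x-\overline S)/u)\,dQ(x)}{\int g_1((x-\overline S)/u)\,dQ(x)}.$$
Write $\nu_a(\psi)=\int_1^\infty\psi(x)\,ax^{-a-1}dx$. Integration by parts gives $\nu_a(g)/\nu_a(g_1)=\gamma$.

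Let $\widehat G$ be the empirical distribution of the sums and $\widehat\varphi$ its characteristic function. We remove the bias of $H(\widehat G)$ by fitting a distribution for a single loss. Consider those $\widetilde F\in\mathcal F$ whose characteristic function $\widetilde\varphi$ satisfies
$$\sup_{|t|\le1}|\widetilde\varphi(t)^m-\widehat\varphi(t)|\le N^{-1/2}\log n. \tag{2}$$
Among them, choose $\widehat F$ to minimize, up to $1/n$, the criterion
$$\int_1^\infty|\widetilde F^{*m}-\widehat G|(\overline S+ux)\,x^{-2}dx. \tag{3}$$
Both expressions are weakly continuous in $\widetilde F$. We restrict the search to a countable dense subset of $\mathcal F$, which makes the choice measurable. Our estimator is
$$\widehat\gamma=H(\widehat G)-\big\{H(\widehat F^{*m})-\gamma(\widehat F)\big\}, \tag{4}$$
with $\widehat\gamma=\gamma_1$ whenever this is undefined. Subtracting the bias under a fitted model is an idea familiar from the bootstrap and from indirect inference [11].

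**Theorem 2.** *Let $F=F_n$ be any sequence in $\mathcal F$, and let $n^\varepsilon\le u\le n^{\gamma-\varepsilon}$. Assume either (T1), or (T2) together with $r>b+2$. Then*
$$\widehat\gamma-\gamma=\sqrt{v_g/k}\;Z_n+O_{\mathbb P}(u^{-b}),\qquad v_g=\frac{\nu_a((g-\gamma g_1)^2)}{\nu_a(g_1)^2},$$
*where $Z_n\to Z$ in distribution.*

By cutting off and smoothing $\log x$, one can make $(g,g_1)$ arbitrarily close to $(\log x,1)$ in $L^2(\nu_a)$. Hence $v_g$ can be made arbitrarily close to $\gamma^2$.

**Theorem 3.** *Let $F_0$ be regular and $m\le n^{2\gamma-\varepsilon}$.*

*(i) For a suitable threshold, $\sqrt{k_n}\,(\widehat\gamma-\gamma(F))=O_{\mathbb P}(1)$ uniformly over $\mathcal V_n$. Thus $k_n^{-1/2}$ is the minimax rate.*

*(ii) If also $k_n^*=o(k_n^\circ)$ and $r>b+2$, then $\mathcal R_n(\ell)\to\mathbb E\,\ell(\gamma Z)$ for every loss function $\ell$.*

The three regimes are as follows.

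| Horizon | Best possible error for $\gamma$ |
|---|---|
| $m\log m=O(n^{2\gamma/(1+2b\gamma)})$ | Order $n^{-b\gamma/(1+2b\gamma)}$, as without aggregation |
| $m\log m\gg n^{2\gamma/(1+2b\gamma)}$ and $m\le n^{2\gamma-\varepsilon}$ | Order $n^{-1/2}(m\log m)^{1/(4\gamma)}$ |
| $m\ge n^{2\gamma+\varepsilon}$ | No estimator is consistent on all of $\mathcal F$ |

**Remark 2.** Let $m$ be fixed, as for weekly returns. Theorems 2–7 of [5], applied to the sums, require $\sqrt k$ to be at most of the order of the intermediate quantile. This forces $k=O(n^{2\gamma/(1+2\gamma)})$. When $b>1$, estimator (4) improves on that rate by a power of $n$, and Theorem 1 shows that no further improvement in rate is possible.

**Remark 3.** Decreasing $b$ enlarges the model, while Theorem 1(ii) holds for every $b$. So, for any $r>2$, the constant $\gamma^2$ is exact on the range
$$n^{2/(a+2\min(b,\,r-2))+\varepsilon}\le m\le n^{2\gamma-\varepsilon}.$$

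**Remark 4.** The lower bounds also apply to any time series model that contains ours, but the upper bounds are proved only under independence. The thresholds in Theorem 3 depend on the model and on $F_0$. Estimator (4) serves to prove sharpness, and we do not study its computation. We do not identify the minimax constant in the first regime.

## 4 Extreme expectile and Expected Shortfall estimation

Let $\theta_\tau(F)$ be any of the following risk measures of a single loss:
$$q_\tau,\qquad\xi_\tau,\qquad \mathrm{QES}_\tau=\frac1{1-\tau}\int_\tau^1q_t\,dt,\qquad\mathrm{XES}_\tau=\frac1{1-\tau}\int_\tau^1\xi_t\,dt.$$
Here $\xi_\tau$ is the solution of $(2\tau-1)\mathbb E(Y-\xi)_+=(1-\tau)(\xi-\mu)$.

**Theorem 4.** *Let $F_0$ be regular and $m\le n^{2\gamma-\varepsilon}$. Suppose that $n(1-\tau_n')$ is bounded and that $d_n=k_n/\{n(1-\tau_n')\}$ satisfies $\log d_n=o(\sqrt{k_n})$. Then Theorem 1(i) and both parts of Theorem 3 hold for the target $\log\theta_{\tau_n'}(F)/\log d_n$ in place of $\gamma(F)$, with a plug-in estimator in place of $\widehat\gamma$.*

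The best relative error therefore has order $\log d_n/\sqrt{k_n}$. Under the conditions of Theorem 3(ii), the minimax constant is the same for all four measures.

## 5 An example

Take Student losses with three degrees of freedom. Then $\gamma=1/3$, $\sigma^2=3$, $C=2\sqrt3/\pi$, $b=2$ and $r=3$, so that
$$k_n^*=\frac{2n}{3\pi\,(m\log m)^{3/2}}.$$
For fixed $m$, the conditions of [5] allow an error of order $n^{-1/5}$ at best. The optimal order is $n^{-2/7}$, and it remains attainable as long as $m\log m=O(n^{2/7})$. By Remark 3, the variance bound $1/(9k_n^*)$ is exact for $n^{2/5+\varepsilon}\le m\le n^{2/3-\varepsilon}$.

For the $n=2513$ trading days used in [5], the formula gives $k_n^*\approx23$ for weekly sums ($m=5$) and $k_n^*\approx1$ for monthly sums ($m=21$). These figures are only indicative, since the formula is asymptotic in $m$.

## Supplementary Material

Inequalities are asserted for large $n$, and we pass to subsequences freely. The letter $L$ denotes any factor bounded by a fixed power of $\log n$. The constant $\eta>0$ is chosen small enough in each proof. Positive constants $c$, and the constant in the exponent of $n^{O(\eta)}$, do not depend on $\eta$.

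Uniformly on $\mathcal F$, we have $\mathbb P(|Y|>y)=O(y^{-r_0})$ with $r_0=\min(r,1/\gamma_2)>2$, and $\sigma$ is bounded away from $0$ and $\infty$. We use three classical results.

- **Bernstein's inequality.** If $X_t\le w$ are independent and $\sum\mathbb EX_t^2\le V$, then $\mathbb P(\sum(X_t-\mathbb EX_t)>x)\le\exp\{-x^2/(2V+wx)\}$.
- **The local limit theorem** [9, Section XV.5]. For a fixed law with bounded density and finite variance, the density of the standardized sum converges uniformly to the Gaussian density.
- **The local asymptotic minimax theorem** [17, Section 3.11]. Suppose that, for each $h\in\mathbb R$, the log-likelihood ratio of $h$ to $0$ is $h\Gamma_n-h^2I/2+o_{\mathbb P}(1)$, where $\Gamma_n\to\mathcal N(0,I)$ and $I>0$. Then the lower limit of the maximal risk of any estimators of $h$ over a finite set, maximized over finite sets, is at least $\mathbb E\,\ell(Z/\sqrt I)$.

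### A Proof of Proposition 1

(i) Fix $\eta_0>0$ with $(1-\eta_0)r_0>2$ and put $w=u^{1-\eta_0}$. Replace by zero every summand whose modulus exceeds $w$. As $m\le u^2$, this changes the sum with probability $O(mw^{-r_0})\le n^{-c}$, and changes its mean by $O(mw^{1-r_0})=o(u)$. Bernstein's inequality bounds the remaining probability by $2\exp\{-cu^2/(m+wu)\}$, which is at most a negative power of $n$.

(ii) If (T1) fails, then $m\ge n^\varepsilon$. In both cases, therefore, $u^2\ge cm\log n$ and $p\le n^{-c}$.

Put $w=u^{1-\eta}$ and let $P$ be the law of $Y\mathbb 1(Y\le w)$. Bernstein's inequality gives
$$P^{*m}\big((\bar s+u,\infty)\big)\le\exp\{-(1+o(1))u^2/(2m\sigma^2+2wu)\}. \tag{5}$$
Choose $D$ so that, under (T1), this is at most $n^{-2/\gamma_1}=o(p)$ throughout $\mathcal F$. If only (T2) holds, then $wu=o(m)$ and $p=m^{1-a/2+o(1)}$, so (5) is again $o(p)$.

The probability that two or more summands exceed $w$ is at most $(m\overline F(w))^2=n^{O(\eta)}p^2=o(p)$.

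It remains to treat the case where exactly one summand exceeds $w$. If it is at most $u/2$, the sum of the others must exceed $\bar s+u/2$. By (i), this contributes $n^{O(\eta)-c}p=o(p)$. If it exceeds $u/2$, the contribution is $p(x^{-a}+o(1))$ by bounded convergence. Indeed, the other summands have sum $\bar s+o_{\mathbb P}(u)$ and are all below $w$ with probability tending to one. ∎

### B Proof of Theorem 1

Expectations are under $F_0$. We start with a moment-matching construction in the spirit of Lindeberg's replacement method. It is valid whenever $m\ge n^\varepsilon$.

**Step 1: two linear corrections.** Put $w=m^{1/2-\eta}$. Fix $\epsilon_0\in(0,1/2)$ such that $j+\epsilon_0<a$ for every integer $j<a$. Call a function $e=e_n$ *tame* if it vanishes on $(-\infty,1]$ and $|e(y)|\le L\max(1,y/w)^{\epsilon_0}$.

Fix a bounded interval $I_0\subset(1,\infty)$ with $F_0(I_0)>0$. Define $\mathsf Ae=e-\pi\mathbb 1_{I_0}$, where $\pi$ is the polynomial of degree less than $a$ for which
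$$\int y^j\,\mathsf Ae\,dF_0=0\qquad\text{for all integers }0\le j<a.$$
Its coefficients are $O(L)$. For every fixed integer $j\ge0$,
$$\Big|\int_{y\le w}(y/w)^j\,\mathsf Ae\,dF_0\Big|\le Lw^{-a}. \tag{6}$$
For $j<a$, this holds because the integral equals minus the integral over $y>w$. For $j\ge a$, it follows from $\int_1^wy^a\,dF_0=O(\log w)$.

Given a large integer $R$, define
$$\mathsf Be(y)=e(y)\mathbb 1(y>w)+\pi_1(y/w)\mathbb 1(w/2<y\le w).$$
The polynomial $\pi_1$ has degree less than $R$. It is chosen so that the signed measure $M_e=(\mathsf Ae-\mathsf Be)F_0$, which lives on $[1,w]$, has vanishing moments of orders $0,\dots,R-1$.

The Gram matrix with entries $w^a\int_{w/2}^w(y/w)^{i+j}dF_0$ has a positive definite limit. By (6), the coefficients of $\pi_1$ are therefore $O(L)$. Consequently
$$\mathbb E\,\mathsf Be(Y)=0,\qquad\mathbb E|\mathsf Be(Y)|^j\le Lw^{-a}\quad(1\le j\le4). \tag{7}$$

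Now let $Q$ be a convolution of $m-1$ probability laws, each dominating a fixed multiple of the uniform law on a fixed interval. We claim that, for $R$ large enough,
$$\|M_e*Q\|\le n^{-3}. \tag{8}$$
Write each factor as a mixture with a uniform component. Outside an event of probability $e^{-cm}$, there are at least $Rj$ uniform factors, for some $j\asymp m$.

A sum of $j$ uniform variables has a unimodal density with maximum $O(m^{-1/2})$. The derivative of this density thus has $L^1$ norm $O(m^{-1/2})$. Hence the density of a sum of $Rj$ uniform variables has an $R$th derivative of $L^1$ norm $O(m^{-R/2})$. Taylor's formula and the vanishing moments give $\|M_e*Q\|\le L\{(w/\sqrt m)^R+e^{-cm}\}$, which proves (8).

**Step 2: the alternatives.** Assume the conditions of (ii) and take $u=u_m$. Then $k=k_n^*\ge n^c$ and $p=m^{1-a/2+o(1)}$. For fixed $h\in\mathbb R$, let $s=-ah/\sqrt k$ and
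$$e_s(y)=\{(1+s/a)(y/u)^{-s}-1\}\mathbb 1(y>1),\qquad dF_s=(1+\mathsf Ae_s)\,dF_0.$$
Taylor expansion in $s$ gives $e_s=hk^{-1/2}\dot e+k^{-1}\ddot e$, where $\dot e$ and $\ddot e$ are tame and
$$\dot e(y)=\{a\log(y/u)-1\}\mathbb 1(y>1).$$
Thus $F_s$ is a probability law with the same mean, variance and left tail as $F_0$. For $y\ge1$, integration by parts yields
$$\Big|y^{a+s}\int_y^\infty(1+e_s)\,dF_0-Cu^s\Big|\le(1+O(|s|))\,u^sK'y^{-b}. \tag{9}$$
The polynomial correction changes the survival function by $O(L/\sqrt k)$, and only on a bounded set. Since $u^s=1+O(L/\sqrt k)$, we obtain $F_s\in\mathcal V_n$. Its tail constant is $Cu^s$, and
$$\sqrt k\,(\gamma(F_s)-\gamma)\to\gamma h.$$

**Step 3: local asymptotic normality.** Define the probability law $dF_s^\sharp=(1+\mathsf Be_s)\,dF_0$. Replace the $m$ factors of $F_s^{*m}$ by $F_s^\sharp$, one at a time, and apply (8). This shows that the laws of $(S_1,\dots,S_N)$ under $F_s$ and $F_s^\sharp$ are within $n^{-2}$ in total variation. We may therefore work with $F_s^\sharp$.

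Put
$$\lambda=\mathsf B\dot e,\qquad\bar p=mw^{-a}=m^{1-a/2+a\eta},\qquad W=\mathbb E\Big[\sum_{t\le m}\lambda(Y_t)\,\Big|\,S_1\Big].$$
The likelihood ratio of one sum is
$$\mathbb E\Big[\prod_{t\le m}(1+\mathsf Be_s(Y_t))\,\Big|\,S_1\Big]=1+hk^{-1/2}W+\varrho.$$
Both $W$ and $\varrho$ are centered. The terms in the expansion of the product are orthogonal, so (7) and Jensen's inequality give $\mathbb E\varrho^2\le L\bar p/k^2$. Likewise,
$$\mathbb EW^4\le m\mathbb E\lambda^4+3(m\mathbb E\lambda^2)^2\le L\bar p.$$
For small $\eta$, it follows that
$$N\,\mathbb E\varrho^2+Nk^{-2}\,\mathbb EW^4\le Lm^{a\eta}/k\to0.$$
Lyapunov's theorem and a second-order expansion of the logarithm now give local asymptotic normality along any subsequence on which $\mathbb EW^2/p$ converges. The information is $I=\lim\mathbb EW^2/p$.

To bound $I$, fix a small $\kappa>0$ and let $E=\{|S_1-m\mu|\le(1-\kappa)u\}$. We choose $\eta$ after $\kappa$.

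**Step 4: the information outside $E$.** Let $X=Y_2+\dots+Y_m$. If $0<Y_1\le(1-2\kappa)u$ and $E$ fails, then $|X-m\mu|>\kappa u$. By Jensen's inequality and (7),
$$\mathbb E[W^2;E^c]\le L\bar p^2+L\bar p\,\mathbb P(|X-m\mu|>\kappa u)+m\,\mathbb E[\dot e(Y)^2;\,Y>(1-2\kappa)u].$$
For small $\eta$, the first two terms are $o(p)$ by Proposition 1(i). The last term is equivalent to
$$p\int_{1-2\kappa}^\infty(a\log x-1)^2\,ax^{-a-1}dx=p\,(1+O(\kappa)).$$

**Step 5: the information inside $E$.** Let $f_m$ be the density of $S_1$. We first show that
$$f_m(x)\ge m^{-1/2-(1-\kappa)(a/2-1)}\qquad\text{for }|x-m\mu|\le(1-\kappa)u. \tag{10}$$

Split the summands into $d=\lceil\beta\log m\rceil$ groups of nearly equal sizes $m_i$, where $\beta>0$ is small. Suppose for a moment that the summands are Gaussian. Given $S_1=m\mu+\sigma\sqrt m\,z$, the standardized group sums are then distributed as
$$z\sqrt{m_i/m}+Z_i-\sqrt{m_i/m}\sum_j\sqrt{m_j/m}\,Z_j,$$
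with independent standard Gaussian $Z_j$. With probability at least $2^{-d}$, all $|Z_j|\le1$. On that event, and for $x$ in the range of (10), these variables lie in a bounded interval depending only on $a$ and $\beta$.

On this interval, the local limit theorem shows that each true standardized group density is at least half the Gaussian density. Restricting the convolution integral accordingly gives
$$f_m(x)\ge4^{-d}(2\pi m\sigma^2)^{-1/2}e^{-z^2/2}.$$
Since $z^2/2\le(1-\kappa)^2(a/2-1)\log m$, a small enough $\beta$ yields (10).

The local limit theorem also gives $\sup f_{m-1}=O(m^{-1/2})$. Regarding $W$ as a function of $S_1$, we deduce
$$|W|f_m\le m\,\mathbb E|\lambda|\,\sup f_{m-1}\le L\bar p\,m^{-1/2}.$$
Together with (10), this shows that, for small $\eta$,
$$\mathbb E[W^2;E]\le L\bar p^2m^{(1-\kappa)(a/2-1)}\le Lp\,m^{2a\eta-\kappa(a/2-1)}=o(p).$$

Hence $I\le1+O(\kappa)$. If $I=0$, add an independent $\mathcal N(h,1)$ observation, which can only lower the minimax risk. The minimax theorem gives $\liminf\mathcal R_n(\ell)\ge\mathbb E\,\ell(\gamma Z/\sqrt{1+O(\kappa)})$. Letting $\kappa\to0$ proves (ii).

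**Step 6: proof of (i).** Along a subsequence with $k_n^*\le k_n^\circ$, the horizon exceeds a positive power of $n$, and (ii) applies.

Otherwise we use the two-point argument of [12], giving the statistician all the $Y_t$. Put $v=n^{1/(a+2b)}$ and $s=c_1v^{-b}$. On $(v,\infty)$, multiply $dF_0$ by $(y/v)^{-s}$ and by the constant that preserves the mass of this interval. That constant is $(1+s/a)(1+o(v^{-b}))$.

The new law has tail exponent $a+s$ and tail constant $Cv^s(1+o(v^{-b}))$. It satisfies (1) above $v$ by the calculation in (9). It satisfies (1) below $v$ for small $c_1$, because
$$v^s-y^s\le2s\log(v/y)\le(2c_1/b)\,y^{-b}.$$
It therefore lies in $\mathcal V_n$. Its $\chi^2$ divergence from $F_0$ is $O(s^2v^{-a})=O(1/n)$, so the error probabilities of a test between the two samples cannot both tend to zero. The two tail indices differ by an amount of order $(k_n^\circ)^{-1/2}$, which proves (i).

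**Step 7: proof of (iii).** Define $F_s$ as in Step 2, but with $u=1$ and a small fixed $s>0$. The function $e_s$ is bounded, hence tame, and its polynomial correction is $O(s)$. By (9), $F_s\in\mathcal F$.

Write $F_s-F_0=M_{e_s}+(\mathsf Be_s)F_0$. Telescoping the convolution powers and using (7) and (8), we get
$$N\,\|F_s^{*m}-F_0^{*m}\|\le n^{-2}+Lnw^{-a}.$$
Since $m\ge n^{2\gamma+\varepsilon}$, this tends to zero for small $\eta$. ∎

### C Proofs of Theorems 2 and 3

The key is a deterministic stability lemma. Quantities attached to a second law $\widetilde F$ carry a tilde. Given a center $\bar s$ and a signed measure $M$, write $\langle\psi,M\rangle=\int\psi((x-\bar s)/u)\,dM(x)$, and let $\varphi_M$ be the Fourier transform of $M$.

**Lemma 1.** *Under the conditions of Theorem 2, let $|\bar s-m\mu|\le\sqrt m$, and let $\widetilde F=\widetilde F_n\in\mathcal F$ satisfy*
$$\sup_{|t|\le1}|\varphi^m-\widetilde\varphi^m|\le\delta:=\frac{2\log n}{\sqrt N},\qquad\int_1^\infty|G-\widetilde G|(\bar s+ux)\frac{dx}{x^2}=O\Big(\frac p{\sqrt k}\Big). \tag{11}$$
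*Then $\Delta:=|a-\widetilde a|+|\widetilde p/p-1|=O(k^{-1/2}+u^{-b})$. Moreover, for every $\psi\in C_c^\infty(1,\infty)$,*
$$\langle\psi,G-\widetilde G\rangle=p\,\nu_a(\psi)-\widetilde p\,\nu_{\widetilde a}(\psi)+o(p/\sqrt k)+O(pu^{-b}),$$
*where the last constant depends only on $\mathcal F$ and $\psi$.*

*Proof.* Recall that $u^2\ge cm\log n$, $p\le n^{-c}$ and $k\ge n^c$.

**Step 1: taking $m$th roots.** Over $\mathcal F$, the functions $(|\varphi|^2)''$ are equicontinuous and equal $-2\sigma^2$ at zero. Hence there is $t_0\in(0,1]$ such that, on $[0,t_0]$, the function $|\varphi|$ is nonincreasing and
$$|\varphi-1|\le1/4,\qquad|\varphi(t)|\le e^{-ct^2},\qquad\log\varphi(t)=i\mu t+O(t^2).$$

Put $\omega=\max(|\varphi|,|\widetilde\varphi|)^m$ and $\chi=m(\log\varphi-\log\widetilde\varphi)$. On the initial interval where $\omega\ge2\delta$, condition (11) places $\chi$ within $2\delta/\omega\le1$ of $2\pi i\mathbb Z$. By continuity, $|\chi|\le2\delta/\omega$ there. Evaluating at $t_0/\sqrt m$ gives
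$$m|\mu-\widetilde\mu|=O(\sqrt m),\qquad\text{and}\qquad\widetilde\sigma-\sigma\to0\ \text{ if }m\to\infty. \tag{12}$$
Where $\omega<2\delta$, (12) gives $|\chi|=O(1+mt^2)=O(1+\log(1/\omega))$. Combining the two ranges,
$$m|\varphi-\widetilde\varphi|\,\omega\le|\chi|\,\omega\le L\delta\qquad\text{for }|t|\le t_0. \tag{13}$$

**Step 2: $\Delta\to0$.** Integration by parts in (11) gives $\langle\psi,G-\widetilde G\rangle=O(p/\sqrt k)$ for each $\psi$.

Choose a constant $x_0\ge1$ such that $x_0u$ satisfies (T1). By (12), Proposition 1(ii) applies to both laws at this threshold. Thus $\widetilde p\,\nu_{\widetilde a}(\psi)\sim p\,\nu_a(\psi)$ for nonzero $\psi\ge0$ supported in $(x_0,\infty)$. Since $\nu_a(\psi(\cdot/2))=2^{-a}\nu_a(\psi)$, comparing $\psi$ with $\psi(\cdot/2)$ shows that $\Delta\to0$.

**Step 3: a decomposition.** Put $\rho_n=k^{-1/2}+u^{-b}+\Delta$, and note that $p\rho_n\ge1/n$. Let $w=u^{1-\eta}$, let $P$ be the law of $Y\mathbb 1(Y\le w)$, and let $J=F-P$. For every $\phi$ with a bounded continuous derivative,
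$$m\int\phi\,d(J-\widetilde J)=\int_0^\infty u\phi'(ux)B(x)\,dx,\qquad B(x)=m\,(\widetilde F-F)(\max(ux,w)). \tag{14}$$
Condition (1) and Step 2 give
$$\int_0^\infty|B|\le n^{O(\eta)}p\rho_n,\qquad B(x)=O(p\rho_nx^{-2})\quad\text{for }x\ge1/2. \tag{15}$$
Apply (14) to $\phi(y)=e^{ity}$, and use (13) with $\delta\le L\sqrt p\,\rho_n$. We obtain a constant $c_0\in(0,1)$, independent of $\eta$, such that
$$m|\varphi_P-\varphi_{\widetilde P}|\,\omega\le\zeta\,(1+u|t|)\quad\text{for }|t|\le t_0,\qquad\text{where }\zeta=n^{-c_0}\rho_n\ge n^{-2}. \tag{16}$$

Define the probability law $Q=m^{-1}\sum_{j=0}^{m-1}F^{*j}*\widetilde F^{*(m-1-j)}$, and define $Q_0$ in the same way from $P$ and $\widetilde P$. Then
$$G-\widetilde G=\underbrace{m(J-\widetilde J)*Q}_{M_1}+\underbrace{m(P-\widetilde P)*(Q-Q_0)}_{M_2}+\underbrace{P^{*m}-\widetilde P^{*m}}_{M_3}.$$

**Step 4: the term $M_1$.** Let $X+\bar s$ have law $Q$. By (14),
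$$\langle\psi,M_1\rangle=\int_0^\infty\mathbb E\psi'(x+X/u)\,B(x)\,dx.$$
By (12) and Proposition 1(i), $\mathbb EX^2=O(m)=o(u^2)$ and $\mathbb P(X>u/2)\le n^{-c}$.

In view of (15), the range $x\le1/2$ contributes $n^{O(\eta)-c}p\rho_n=o(p\rho_n)$. On $x\ge1/2$, replacing $\mathbb E\psi'(x+X/u)$ by $\psi'(x)$ also costs $o(p\rho_n)$. On the support of $\psi$, we have $B(x)=px^{-a}-\widetilde p\,x^{-\widetilde a}+O(pu^{-b})$. Therefore
$$\langle\psi,M_1\rangle=p\,\nu_a(\psi)-\widetilde p\,\nu_{\widetilde a}(\psi)+o(p\rho_n)+O(pu^{-b}). \tag{17}$$

**Step 5: the term $M_2$.** Let $\bar p=m\{2-F(w)-\widetilde F(w)\}$, which is at most $n^{O(\eta)}p$. For $|t|\le t_0$ we have $\varphi_P=\varphi\,(1+O(\bar p/m))$, and likewise for $\widetilde P$. Hence $|\varphi_Q-\varphi_{Q_0}|=O(\bar p\,\omega)$.

By (16), $|\varphi_{M_2}(t)|=O(\bar p\,\zeta(1+u|t|))$ on this range. Elsewhere, $|\varphi_{M_2}|\le4m$. The Fourier transform of $\psi$ decays faster than any power, and $u\ge n^\varepsilon$. Fourier inversion thus gives
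$$\langle\psi,M_2\rangle=O(\bar p\,\zeta+n^{-2})=o(p\rho_n).$$

**Step 6: the term $M_3$.** Under (T1), inequality (5) for both laws gives $\langle\psi,M_3\rangle=O(n^{-2})=o(p\rho_n)$.

Suppose instead that (T1) fails, so that (T2) holds and $r>b+2$. The two measures in $M_3$ need no longer be negligible separately, and we show that they cancel. Here $m\ge n^\varepsilon$ and $u\asymp\sqrt{m\log n}$.

Let $P_0$ be the law of $Y\mathbb 1(|Y|\le w)$. Because $r>b+2$, after decreasing $c_0$ we have
$$m\|P-P_0\|+m\|\widetilde P-\widetilde P_0\|\le n^{O(\eta)}u^{2-r}\le\zeta. \tag{18}$$
Put $\Phi(z)=\int e^{zy}dP_0(y)$ and $\Lambda=m(\log\Phi-\log\widetilde\Phi)$. On $|z|\le1/(4w)$, the function $\Lambda$ is analytic and bounded by $m$. By (16) and (18), $\Lambda(it)=O(\zeta)$ for $|t|\le1/u$.

Choose $R$ with $(8u^{-\eta})^R\le n^{-4}$. By Cauchy's estimates, on $|z|\le1/(8w)$ the function $\Lambda$ differs from its Taylor polynomial of degree $R-1$ by at most $n^{-2}|uz|^R$. As a polynomial in $uz$, this Taylor polynomial is $O(\zeta)$ on the segment $[-i,i]$, so its coefficients are $O(\zeta)$. It follows that
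$$|\Lambda(z)|=O\big(\zeta(1+|uz|)^R\big)\qquad\text{for }|z|\le1/(8w).$$

Let $\vartheta=u/(m\sigma^2)$, so that $\vartheta w\to0$, and let $\Omega=\max(\Phi(\vartheta),\widetilde\Phi(\vartheta))^m$. We claim that, on the whole line $\operatorname{Re}z=\vartheta$,
$$\Big|\int e^{zx}dM_3(x)\Big|=O\big(\zeta(1+|uz|)^R\,\Omega\big). \tag{19}$$
For $|z|\le1/(8w)$ we have $|\Phi^m-\widetilde\Phi^m|\le|\Lambda|\,\Omega$. For larger $|z|$, the trivial bound $2\Omega$ suffices, since $|uz|^R\ge n^4$. Passing from $P_0,\widetilde P_0$ to $P,\widetilde P$ only moves mass from zero to the negative half-line, and costs $O(\zeta\Omega)$ by (18). This proves (19).

Since $\psi$ is smooth and supported in $(1,\infty)$,
$$\int\psi(x)e^{-uzx}dx=O\big(e^{-\vartheta u}(1+|uz|)^{-R-2}\big)$$
on the same line. Laplace inversion then gives $\langle\psi,M_3\rangle=O(\zeta\,e^{-\vartheta(u+\bar s)}\Omega)$.

By (12), both $P_0^{*m}$ and $\widetilde P_0^{*m}$ have mean $\bar s+o(u)$ and variance $(1+o(1))m\sigma^2$. As $\vartheta w\to0$, condition (T2) yields
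$$e^{-\vartheta(u+\bar s)}\Omega\le\exp\{-(1+o(1))u^2/(2m\sigma^2)\}=o(p).$$
Thus $\langle\psi,M_3\rangle=o(p\rho_n)$ in this case too.

**Step 7: conclusion.** We have shown that (17) holds with $G-\widetilde G$ in place of $M_1$. Its left-hand side is then $O(p/\sqrt k)$. Applying it to a nonzero $\psi\ge0$ and to $\psi(\cdot/2)$ gives $\Delta=O(k^{-1/2}+u^{-b})+o(\Delta)$. This proves the bound on $\Delta$, and substitution in (17) proves the expansion. ∎

**Proof of Theorem 2.** We have $\overline S-m\mu=O_{\mathbb P}(\sqrt{m/N})$, so $|\overline S-m\mu|\le\sqrt m$ with probability tending to one.

The function $\widehat\varphi-\varphi^m$ has Lipschitz constant $O_{\mathbb P}(m)$. Hoeffding's inequality on a grid of mesh $n^{-2}$ shows that the true $F$ satisfies (2) strictly, with probability tending to one.

When $|\overline S-m\mu|\le\sqrt m$, criterion (3) at the true $F$ is at most
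$$2\int_{1-\sqrt m/u}^\infty|G-\widehat G|(m\mu+ux)\,x^{-2}dx.$$
Since $\mathbb E|G-\widehat G|\le(\overline G/N)^{1/2}$, Proposition 1(ii) shows that this is $O_{\mathbb P}(p/\sqrt k)$.

By the triangle inequality, $\widetilde F=\widehat F$ and $\bar s=\overline S$ therefore satisfy (11) on events of probability arbitrarily close to one. Lemma 1 holds along every sequence satisfying its hypotheses, so it applies uniformly on these events.

The numerators and denominators of $H(G)$ and $H(\widehat F^{*m})$, divided by $p$, equal $\nu_a(g)+o_{\mathbb P}(1)$ and $\nu_a(g_1)+o_{\mathbb P}(1)$. The ratio map is continuously differentiable there. Lemma 1 for $\psi=g$ and $\psi=g_1$ thus gives
$$H(G)-H(\widehat F^{*m})=\gamma-\gamma(\widehat F)+o_{\mathbb P}(k^{-1/2})+O_{\mathbb P}(u^{-b}).$$
By (4), $\widehat\gamma-\gamma$ equals $H(\widehat G)-H(G)$ up to the same errors.

In $\langle\psi,\widehat G-G\rangle$, replacing the center $\overline S$ by $m\mu$ costs $O_{\mathbb P}(pN^{-1/2})=o_{\mathbb P}(p/\sqrt k)$. After this replacement, $\sqrt k\,\langle\psi,\widehat G-G\rangle/p$ is a sum of centered i.i.d. terms of size $O(k^{-1/2})$. Its variance is $\nu_a(\psi^2)+o(1)$ by Proposition 1(ii). The central limit theorem and the delta method finish the proof. ∎

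**Proof of Theorem 3.** Apply Theorem 2 along an arbitrary sequence $F_n\in\mathcal V_n$. For $1\le u\le n$, the values of $nCu^{-a}$ under $F_n$ and $F_0$ are asymptotically equivalent.

For (i), take $u=\max(D\sqrt{m\log n},\,n^{1/(a+2b)})$. Whenever the first term is the larger, $\log m\asymp\log n$. Hence $k\asymp k_n$ and $u^{-b}\le k_n^{-1/2}$.

For (ii), take $u=(1+\kappa)u_m$ with $\kappa>0$. Condition (T2) holds for $F_n$ with $\kappa/2$ in place of $\varepsilon$. Also, $k\sim(1+\kappa)^{-a}k_n^*$ and $\sqrt k\,u^{-b}\to0$. Thus
$$\limsup_n\mathcal R_n(\ell)\le\mathbb E\,\ell\big(\sqrt{(1+\kappa)^av_g}\;Z\big).$$
Let $\kappa\to0$ and $v_g\to\gamma^2$, and combine with Theorem 1(ii). ∎

### D Proof of Theorem 4

Put $t=1-\tau$ and $x=(C/t)^\gamma$. As $t\to0$, uniformly on $\mathcal F$,
$$\log\theta_\tau(F)=\log x+\Psi(\gamma,\mu/x,t)+O(x^{-b}), \tag{20}$$
where $\Psi$ is a known function, Lipschitz near $[\gamma_1,\gamma_2]\times\{(0,0)\}$.

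For quantiles, this follows from (1) with $\Psi=0$. For expectiles, write $\xi_\tau=xv$. The defining equation becomes
$$(1-2t)\,\frac{v^{1-a}}{a-1}\,\{1+O((xv)^{-b})\}=v-\mu/x.$$
Monotonicity and the implicit function theorem give $v=V(\gamma,\mu/x,t)(1+O(x^{-b}))$, with $V$ smooth and positive. The two forms of Expected Shortfall follow by integration. The corresponding values of $e^\Psi$ are $1/(1-\gamma)$ and $\int_0^1y^{-\gamma}V(\gamma,y^\gamma\mu/x,ty)\,dy$.

At $\tau=\tau_n'$, the remainder in (20) is $O(n^{-b\gamma})=o(k_n^{-1/2})$ on $\mathcal V_n$. Moreover, for any $u$,
$$\log x=\log u+\gamma\log(Cu^{-a}/t).$$

Consider the alternatives of Section B, with $u=u_m$ in Step 2 and $u=v$ in Step 6. They change $Cu^{-a}$ by a factor $1+O(k_n^{-1/2})$ and $\mu$ by $O(k_n^{-1/2})$. In each case $Cu^{-a}/t\asymp d_n$, and $d_n\to\infty$. By (20), the target $\log\theta_{\tau_n'}/\log d_n$ changes by the same amount as $\gamma$, up to $o(k_n^{-1/2})$. The lower bounds follow.

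For the upper bounds, let $\widehat p$ be the value of $p$ under $\widehat F$. Insert $\widehat\gamma$, $\widehat\mu=\overline S/m$ and $\widehat x=u\{\widehat p/(mt)\}^{\widehat\gamma}$ in the leading terms of (20), and call the result $\log\widehat\theta$. Lemma 1 gives $\widehat p/p=1+O_{\mathbb P}(k_n^{-1/2})$. Hence, uniformly on $\mathcal V_n$,
$$\frac{\log\widehat\theta-\log\theta_{\tau_n'}(F)}{\log d_n}=\widehat\gamma-\gamma(F)+o_{\mathbb P}(k_n^{-1/2}),$$
and the proof of Theorem 3 applies. ∎
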